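# A CLASSIFICATION OF THE DISTRIBUTION-FREE KOLMOGOROV STATISTICS OVER COUNTABLE CLASSES OF SETS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** The probabilities of a fixed countable class of sets, in an arbitrary sample space, are estimated by their sample frequencies. We determine when the largest absolute error has the same law under all distributions dominated by a given probability measure. Apart from degenerate cases in which the error is identically 0 or 1, this holds for every sample size only when the problem is one-dimensional: after a fixed real function is applied to the observations, the error is one of a single sequence of statistics, beginning with those of Kolmogorov and Kuiper. For Vapnik–Chervonenkis classes the same conclusion follows if only the limiting law is distribution-free.

**2. Introduction.** Aggarwal [3] found best invariant estimators of a continuous distribution function $F$. His method rests on the fact that the loss of an invariant estimator has a law independent of $F$, so that its risk is constant. The same fact underlies Kolmogorov's test, the associated confidence band, and the exact minimax theory for the maximum error [17].

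For a bivariate distribution function the fact is false (Simpson [14]). The multivariate remedies of Rosenblatt [12] and Khmaladze [8] use transformations which depend on the underlying distribution. This leaves open whether a better choice of sets than quadrants, on some sample space, would restore the one-dimensional theory. We answer that question here.

Let $(\mathcal X,\mathcal A,\mu)$ be a probability space and $\mathcal C\subset\mathcal A$ a countable class. For a sample $X_1,\dots,X_n$ from $P\ll\mu$, with empirical measure $P_n$, put

$$D_n=\sup_{C\in\mathcal C}|P_n(C)-P(C)|. \tag{1}$$

Orthants, boxes, balls and half-spaces are all covered, since for them a countable subclass gives the same supremum. We assume throughout that $\mathcal C$ contains the empty set and is closed under complements. This does not alter (1).

Let $\mathcal J_m$ be the class of subsets of $[0,1]$ whose indicators are step functions with at most $m$ jumps. Modulo null sets it is compact in the distance $|C\triangle C'|$, where $|\cdot|$ denotes length. For $m\ge1$ we say that $\mathcal C$ is *of order $m$* if there is a measurable $U:\mathcal X\to[0,1]$, uniformly distributed under $\mu$, such that $\mathcal C$ consists, up to $\mu$-null sets, of the inverse images under $U$ of a dense subfamily of $\mathcal J_m$. It is *of order* 0 if all its members have measure 0 or 1.

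Recall that $\mathcal C$ is a Vapnik–Chervonenkis (VC) class if there is a bound on the size of the finite sets from which it picks out every subset. Then $\sqrt n\,D_n$ converges in law to $M(P)=\sup_{\mathcal C}Z_P(C)$, where $Z_P$ is the centered Gaussian process with covariance $P(C\cap C')-P(C)P(C')$.

THEOREM 1. *For a countable VC class $\mathcal C$ the following are equivalent.*

(a) *The limiting law of $\sqrt n\,D_n$ is the same for all $P\ll\mu$.*

(b) *For every $n$, the law of $D_n$ is the same for all $P\ll\mu$.*

(c) *$\mathcal C$ is of order $m$ for some integer $m\ge0$.*

*When* (c) *holds with $m\ge1$, we have almost surely*

$$D_n=\sup_{0\le t_1\le\cdots\le t_m\le1}\Big|\sum_{l=1}^m(-1)^l\,[F_n(t_l)-F(t_l)]\Big|, \tag{2}$$

*where $F$ and $F_n$ are the true and the sample distribution functions of $U(X_1),\dots,U(X_n)$.*

For $m=1$, (2) is Kolmogorov's statistic, and for $m=2$ it is Kuiper's [9]. Distances closely related to the later members are used by Davies and Kovac [6]. The next theorem removes the VC assumption and is stated in terms of risk.

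THEOREM 2. *Let $\mathcal C$ be any countable class. Suppose that, for infinitely many $n$, the risk $E_PD_n^r$ is constant over $P\ll\mu$ for every integer $r\ge1$. Then either $\mathcal C$ is of order $m$ for some $m\ge0$, or $D_n=1$ almost surely for all these $n$ and all $P\ll\mu$.*

The second alternative occurs for finite unions of rational intervals. Some separability assumption is needed, since the half-lines together with all single points give a further distribution-free statistic, the maximum of Kolmogorov's statistic and $1/n$. One-sided statistics are not treated.

The closest earlier results known to me assume an order or a symmetry from the start. Birnbaum and Rubin [4] showed that symmetric, strongly distribution-free statistics on the line are functions of the $F(X_i)$. Cameron [5] showed that permutation groups of an infinite set which are transitive on the subsets of each finite size, but not on all ordered tuples, come from linear or circular orders. A probabilistic counterpart is given in [1]. In Theorem 1 neither an order nor a group is given, and the order must be recovered from the law of one real random variable.

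Section 3 reduces the problem to Brownian motion on finitely many intervals. The upper tail of the maximum then shows that the class has enough sets (Section 4), and the lower tail restricts how they fit together (Section 5). Sections 6 and 7 construct the order, and Section 8 completes the proofs.

We use the following facts about a bounded, separable, centered Gaussian process [10].

- Increasing the covariances while keeping the variances makes the supremum stochastically smaller (Slepian).
- If all variances are at most $\sigma^2$, the supremum exceeds $\lambda$ with probability at most $\exp\{-(1+o(1))\lambda^2/2\sigma^2\}$ (Borell).
- Translating a symmetric convex set cannot increase its probability (Anderson).
- The distribution function of the supremum is log-concave.

**3. Reduction to systems of blocks.** Let $I_1,\dots,I_k$ be disjoint intervals, called *blocks*, whose lengths $p=(p_1,\dots,p_k)$ add to 1. Let $Z(C)$ be the total increment over $C$ of a Brownian bridge on their union, so that

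$$\operatorname{Cov}(Z(C),Z(C'))=\tfrac12\big(|C|+|C'|-|C\triangle C'|\big)-|C||C'|. \tag{3}$$

On any class of sets with a bounded number of jumps, $Z$ is almost surely bounded and uniformly continuous.

A *word* is a nonempty alternating string of signs $+$ and $-$. A *type* is a $k$-tuple $w=(w_1,\dots,w_k)$ of words. We write $\alpha_i$ and $\omega_i$ for the first and last signs of $w_i$, $d_i+1$ for its length, and $d(w)=\sum d_i$. A set of type $w$ is formed by making $d_i$ *cuts* in each $I_i$, labelling the successive pieces by $w_i$, and taking the union of the pieces labelled $+$. Pieces of length zero are allowed.

A *system* $\mathcal W$ is a finite set of types, closed under changing all signs, whose sets include the empty set. Let $M(\mathcal W,p)$ be the maximum of $Z$ over its sets. We call $\mathcal W$ *free* if the law of this maximum is the same for all $p$ in the closed simplex. The restriction of a free system to some of its blocks is free, with the same law.

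The *chain* of order $m$ consists of the types with $d(w)=m$ and $\omega_i=\alpha_{i+1}$ for $i<k$. When the blocks are placed end to end, its sets form $\mathcal J_m$. Hence it is free. Most of the paper is devoted to the converse.

THEOREM 3. *After reordering the blocks and reversing some of them, every free system has the same sets as a chain.*

LEMMA 3.1. *Let $\mathcal D\subset\mathcal D'\subset\mathcal J_N$ for some $N$, and let $\mathcal D$ contain $\emptyset$ and $[0,1]$. If the suprema of $Z$ over $\mathcal D$ and $\mathcal D'$ have the same law, then $\mathcal D$ is dense in $\mathcal D'$.*

PROOF. The two suprema are equal almost surely. Let $C_0\in\mathcal D'$ with $0<|C_0|<1$. By the Cameron–Martin theorem they remain equal when $\theta\operatorname{Cov}(Z(C),Z(C_0))$ is added to $Z(C)$. Dividing by $\theta$ and letting $\theta\to\infty$, we see that this covariance has the same supremum over both classes. The result follows from

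$$\operatorname{Var}Z(C_0)-\operatorname{C ov}(Z(C),Z(C_0))=(1-|C_0|)\,|C_0\setminus C|+|C_0|\,|C\setminus C_0|.\qquad\square$$

The next lemma concentrates $P$ on a thin set where only order matters. Yu and Chow [16] used this idea to prove minimaxity in Aggarwal's problem. The bound on alternations in the proof is a familiar argument of model theory [13].

LEMMA 3.2. *Let $\mathcal C$ be a countable VC class satisfying* (a), *and let $E_1,\dots,E_k$ have positive measure. There is a free system $\mathcal W$ on $k$ blocks whose law is that of $M(\mu)$, with the following property. If $C\in\mathcal C$ contains some of the $E_i$ and is disjoint from the others, then the corresponding union of blocks is a set of $\mathcal W$.*

PROOF. We first pass to discrete distributions. Fix a Lipschitz function $h$ with $|h|\le1$, and put $\Psi(P)=Eh(M(P))$ for every probability measure $P$.

The covering numbers of a VC class have a polynomial bound independent of $P$ [15, Section 2.6]. Given $P$ and $Q$, take an $\varepsilon$-net of $\mathcal C$ for $(P+Q)/2$, of size bounded in terms of $\varepsilon$. By Dudley's entropy bound, replacing $\mathcal C$ by this net changes $\Psi(P)$ and $\Psi(Q)$ by amounts which tend to zero with $\varepsilon$, uniformly in $P$ and $Q$. Thus $\Psi$ is uniformly continuous in the distance $\sup_{C,C'}|(P-Q)(C\cap C')|$. The sets $C\cap C'$ also form a VC class, so the uniform law of large numbers gives

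$$\varepsilon_n:=\sup_P|E_P\Psi(P_n)-\Psi(P)|\to0. \tag{4}$$

The *trace* of $\mathcal C$ on a tuple of points is the set of sign patterns which members of $\mathcal C$ induce on it. Note that $\Psi(P_n)$ depends only on the trace on the sample. Call a trace on $N$ points *possible* if it has positive $\mu^N$-probability.

Suppose that $(x_1,\dots,x_N)$ has a possible trace $\tau$, and let $Q=\sum q_j\delta_{x_j}$ be a probability measure. For any $\varepsilon>0$ there is a rectangle $R_1\times\cdots\times R_N$ of positive measure in which $\tau$ has conditional probability above $1-\varepsilon$. Put $P=\sum q_j\,\mu(\cdot\mid R_j)$. Samples of size $n$ from $P$ and $Q$, drawn with the same indices $j$, have the same trace except with probability at most $\varepsilon+n^2\max q_j$. Since $\Psi(P)=\Psi(\mu)$, we obtain

$$|\Psi(Q)-\Psi(\mu)|\le2\varepsilon_n+2n^2\max_jq_j\qquad\text{for every }n. \tag{5}$$

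Now draw $k$ independent infinite rows of points, the $i$th from $\mu(\cdot\mid E_i)$. Fix an outcome in which all finite traces are possible. By the product form of Ramsey's theorem [7], for each $N$ we can select $N$ points from each row so that, for every $s\le N$, all further selections of $s$ points from each row have the same trace. Here each row keeps its order. A diagonal argument gives possible traces $\tau_1,\tau_2,\dots$ such that $\tau_N$ is a trace on $k$ rows of length $N$, and its restriction to any $s$ positions in each row is $\tau_s$.

Let $v$ be the VC dimension. A row of a member of $\tau_N$ has at most $2v+1$ runs. Otherwise it would contain every string of length $v+1$ as a subsequence, and $\tau_{v+1}$ would pick out every subset of $v+1$ points.

Let $\mathcal W$ consist of the types $w$ such that, for every $L$, the array obtained by repeating each letter of $w$ exactly $L$ times occurs, row by row, as a subsequence of a member of some $\tau_N$. This is a system, and it contains the unions of blocks required by the lemma.

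Identify the positions in row $i$ with $N$ equal subintervals of $I_i$. Every set of $\mathcal W$ whose cuts lie on this grid belongs to $\tau_N$. Conversely, one value of $L$ witnesses the failure of all types outside $\mathcal W$ whose words have at most $2v+1$ letters. For large $N$, deleting the runs shorter than $L$ from a member of $\tau_N$ therefore leaves a type in $\mathcal W$. Thus $\tau_N$ is within Hausdorff distance $O(1/N)$ of the sets of $\mathcal W$.

Let $Q_N$ give mass $p_i/N$ to each point in row $i$ of an array with trace $\tau_N$. By continuity of $Z$, $M(Q_N)$ converges in law to $M(\mathcal W,p)$. By (4) and (5) it also converges in law to $M(\mu)$. $\square$

**4. The upper tail of the maximum.** Fix $m\ge1$. For a type with $d(w)=m$, give the positions of the cuts Lebesgue measure, and let $v_w(u)$ be the resulting density of $|C|$ at $u$. When no union of blocks has length $\frac12$, put

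$$V(\mathcal W,p)=\sum_{w\in\mathcal W,\ d(w)=m}v_w(\tfrac12).$$

The following lemma combines the double-sum method of Pickands [11] with Slepian's inequality, which Adler and Brown [2] also applied to limits of empirical processes.

LEMMA 4.1. *Let all types of $\mathcal W$ and $\mathcal W'$ have at most $m$ cuts. Let $p$ and $p'$ be positive, and suppose that in neither case has a union of blocks length $\frac12$. If $M(\mathcal W,p)$ and $M(\mathcal W',p')$ have the same law, then $V(\mathcal W,p)=V(\mathcal W',p')$.*

PROOF. Use the positions of the cuts, with suitable signs, as coordinates. Add zero coordinates if $d(w)<m$, and translate. The sets of type $w$ are then indexed by a convex polytope $\Delta_w\subset\mathbb R^m$ on which

$$|C_t|=\sigma(t):=\sum_lt_l,\qquad |C_t\triangle C_{t'}|\le\sum_l|t_l-t'_l|. \tag{6}$$

Equality holds on any cube $z+[0,\rho]^m$ contained in $\Delta_w$.

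Fix a small $\rho>0$ and put $J=[\frac12-(m+1)\rho,\frac12+\rho]$. For $\sigma(z)=u\in J$, consider the Gaussian field on $z+[0,\rho]^m$ defined by (3) with equality in (6). It is realized by a set of length $u$ together with initial segments of $m$ further disjoint intervals. Let $\psi_\lambda(u)$ be the probability that its maximum exceeds $\lambda$. By Slepian's inequality, $\psi_\lambda(u)$ bounds the corresponding probability for $Z$ on the intersection of the cube with any $\Delta_w$.

Let $V^+(u)$ be the sum over $w$ of the density of $\sigma(z)$ at $u$, under Lebesgue measure on those $z$ whose cube meets $\Delta_w$. Define $V^-(u)$ in the same way from the cubes lying in $\Delta_w$ at distance at least $\rho$ from its boundary. We claim that, up to errors $O(e^{-(2+c)\lambda^2})$ with $c=c(\rho)>0$,

$$(1+\rho)^{-m}\int_JV^-\psi_\lambda\,du\ \le\ \rho^m\Pr\{M(\mathcal W,p)>\lambda\}\ \le\ \int_JV^+\psi_\lambda\,du. \tag{7}$$

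For the upper bound, the sets with $\big||C|-\frac12\big|\ge\rho$ contribute only to the error, by Borell's inequality. Cover the others by a grid of cubes, add the probabilities, and average over translations of the grid.

For the lower bound, use the interior cubes with $\sigma(z)\in J$ whose corners $z$ lie on a translated lattice of spacing $\rho+\rho^2$. An interior point of $\Delta_w$ represents a set with exactly the type $w$. By compactness, $\operatorname{Var}(Z(C)-Z(C'))$ is therefore bounded away from zero for $C,C'$ in different cubes, uniformly in the translation. Now

$$\operatorname{Var}(Z(C)+Z(C'))\le1-\operatorname{Var}(Z(C)-Z(C')).$$

So exceeding $\lambda$ in two cubes also contributes only to the error. Bonferroni's inequality and averaging give (7).

The vertices of $\Delta_w$ represent unions of blocks, and hence none lies on the hyperplane $\sigma=\frac12$. It follows that $\sup_J|V^\pm-V(\mathcal W,p)|\to0$ as $\rho\to0$. Moreover,

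$$\int_J\psi_\lambda\,du\ge m\rho\,\Pr\{N(0,\tfrac14)>\lambda\},$$

which dominates the errors. This integral does not depend on the system. Divide (7) by it, let $\lambda\to\infty$, and then let $\rho\to0$. $\square$

If $p_1>\frac12$, and $w_1$ has $a$ plus signs and $b$ minus signs, then

$$v_w(\tfrac12)=\int\beta(\tfrac12-x)\,dt,\qquad \beta(u)=\frac{u^{a-1}(p_1-u)^{b-1}}{(a-1)!\,(b-1)!}. \tag{8}$$

Here the integral is over the cuts outside $I_1$, $x=|C\setminus I_1|$, and $\beta=0$ if $ab=0$. In particular, $v_w(\frac12)>0$ whenever $p$ is positive and $w$ has a cut in a block longer than $\frac12$.

From now on $\mathcal W$ is a free system and $m=\max_{\mathcal W}d(w)$. If $m=0$, its maximum is zero on one block, hence zero for all $p$, and Theorem 3 is immediate. So let $m\ge1$, and call the types with $m$ cuts *maximal*.

By (8), $V(\mathcal W,p)>0$ for some $p$. Lemma 4.1 then shows that the restriction to any single block has a type with $m$ cuts. Thus *each block carries all the cuts of some maximal type, and the law of $\mathcal W$ is that of the chain of order $m$*. We may assume $k\ge2$.

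**5. The lower tail of the maximum.** We now give the blocks arbitrary lengths $T_i$. Let $Y_i$ be a path on $I_i$, with initial value $a_i$, terminal value $b_i$ and increment $y_i=b_i-a_i$, and suppose that $\sum y_i=0$. For cuts $t_1\le\cdots\le t_d$ write

$$A_d(Y)=Y(t_1)-Y(t_2)+\cdots\pm Y(t_d).$$

The total increment over a set of type $w$ is

$$Z(C)=\sum_i\alpha_iA_{d_i}(Y_i)+\ell_w,\qquad \ell_w=\tfrac12\sum_i(\omega_ib_i-\alpha_ia_i). \tag{9}$$

We are free to add a constant to each path. Reversing $I_i$ reverses $w_i$ and replaces $(a_i,b_i)$ by $(-b_i,-a_i)$.

Let $B^T_{a,b}$ be the law of the Brownian bridge from $a$ to $b$ in time $T$, multiplied by $(2\pi T)^{-1/2}e^{-(b-a)^2/2T}$. Call a path *$\gamma$-bounded* if $|A_m(Y)+\gamma|\le m$ for all positions of the cuts, and put

$$f(T)=B^T_{0,0}\{Y\text{ is 0-bounded}\}.$$

Freeness and Brownian scaling give the basic identity

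$$\int_{\sum y_i=0}\Big(\bigotimes_iB^{T_i}_{0,y_i}\Big)\Big\{\max_{\mathcal W}Z\le m\Big\}\,dy=f(T_1+\cdots+T_k), \tag{10}$$

where $dy=dy_1\cdots dy_{k-1}$.

Let $\kappa=\pi^2/8$, and let $\varphi(x)=\cos(\pi x/2)$ on $[-1,1]$ and $\varphi=0$ elsewhere. Thus $\varphi(0)=\int\varphi^2=1$. Write $H^h_s(a,b)$ for the $B^s_{a,b}$-measure of the paths which stay in $[-h,h]$. Its eigenfunction expansion gives

$$H^h_s\le Ke^{-\kappa s/h^2},\qquad H^1_s(0,0)\ge e^{-\kappa s},\qquad \lim_{s\to\infty}e^{\kappa s}H^1_s(a,b)=\varphi(a)\varphi(b). \tag{11}$$

The first bound is uniform for $s\ge1$ and $h$ in a compact subset of $(0,\infty)$. The limit is uniform in $a,b$.

Let $z$ be the midrange of a path on $[0,T]$. Call the path *$\eta$-full* if, on each of $m+1$ equal subintervals, its maximum and minimum are within $\eta$ of $z+1$ and $z-1$. For such a path and $d\le m$, each of $\pm A_d(Y-z)$ can be made at least $d(1-\eta)$. If the path is also $\gamma$-bounded, it follows that

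$$|\gamma+z|\le m\eta\quad(m\text{ odd}),\qquad|\gamma|\le m\eta\quad(m\text{ even}). \tag{12}$$

LEMMA 5.1. (i) *The $\gamma$-bounded paths have $B^T_{a,b}$-measure at most $f(T)$.*

(ii) *For fixed $\eta>0$, those which are not $\eta$-full have measure $o(f(T))$ as $T\to\infty$, uniformly in $a,b,\gamma$.*

(iii) *For fixed $s$, $f(T+s)/f(T)\to e^{-\kappa s}$.*

PROOF. Part (i) is Anderson's inequality. Note also that $f(T)\ge H^1_T(0,0)\ge e^{-\kappa T}$.

Let $\rho_l$ and $z_l$, $0\le l\le m$, be the half-ranges and midranges of a $\gamma$-bounded path on the subintervals. Place one cut in each subinterval except the $j$th. This gives

$$\sum_{l\ne j}\rho_l+\Big|\gamma+\sum_{l\ne j}\pm z_l\Big|\le m, \tag{13}$$

where the signs alternate. Hence the mean of the $\rho_l$ is at most 1. If every $\rho_l$ is within $\eta'$ of 1, then (13) for consecutive $j$ gives $|z_j-z_{j+1}|\le2m\eta'$. For a sufficiently small $\eta'$ the path is then $\eta$-full.

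Enclose the range on each subinterval in an interval with end points on a fine fixed grid through $a$. The number of choices is bounded independently of $T,a,b,\gamma$. By (11) and the Markov property, a choice with half-lengths $h_l$ has measure at most

$$K\exp\Big\{-\frac{\kappa T}{m+1}\sum_lh_l^{-2}\Big\}.$$

By convexity the mean of the $\rho_l^{-2}$ is at least 1. By strict convexity and compactness it is at least $1+c$, with $c=c(\eta')>0$, if some $|\rho_l-1|\ge\eta'$. Taking the grid fine enough proves (ii), and also shows that $\log f(T)\sim-\kappa T$.

Finally, $G(x)=\log\Pr\{\max_{\mathcal J_m}Z\le x\}$ is concave, and $f(T)=(2\pi T)^{-1/2}\exp G(m/\sqrt T)$. Thus $G(x)\sim-\kappa m^2x^{-2}$ as $x\to0$. Comparison with chords shows that its one-sided derivatives are asymptotic to $2\kappa m^2x^{-3}$. Integration gives (iii). $\square$

Part (ii) will be used in (10) as follows. Fix the increments of the paths outside one stretch of length $T$ within a block. They are governed by a probability measure, and they determine the total increment of the stretch. A maximal type with all its cuts in that block forces the path on the stretch to be $\gamma$-bounded for a fixed $\gamma$. We may therefore assume that it is $\eta$-full, at a cost of $o(f(T))$.

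LEMMA 5.2. *For each $i$ there is exactly one type $w^i\in\mathcal W$ with $m$ cuts in $I_i$ and $\alpha_i=+$. If $m$ is even, it has the sign $+$ on every other block.*

PROOF. Existence was shown in Section 4. For the rest it suffices to treat $k=2$ and $i=1$. Take $T_1=T$, $T_2=1$ and $a_1=0$.

For odd $m$, the two possible signs on $I_2$ give $\ell_w=0$ and $\ell_w=-y_1$. For even $m$, the sign $-$ on $I_2$ gives $\ell_w=y_1$. If the lemma fails, (12) therefore forces $|y_1|\le2m\eta$ whenever $Y_1$ is $\eta$-full. By (10) and Lemma 5.1,

$$f(T+1)\le4m\eta f(T)+o(f(T)).$$

For small $\eta$ this contradicts Lemma 5.1(iii). $\square$

LEMMA 5.3. *For $i\ne j$, some type of $\mathcal W$ has $m-1$ cuts in $I_i$ and one in $I_j$.*

PROOF. For $m=1$ take $w^j$. For $m\ge2$, restrict to the two blocks, call them $I_1$ and $I_2$, and take $p=(1-q,q)$. By Lemma 5.2, after reversing $I_1$ if necessary, the types with $m$ cuts in $I_1$ are those of the chain.

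If the required type were absent, the remaining maximal types of $\mathcal W$ would contribute $O(q^2)$ to $V$, by (8). Those of the chain contribute at least $cq$ with $c>0$. This contradicts Lemma 4.1. $\square$

For each $i\ge2$ choose a type $u^i\in\mathcal W$ with $m-1$ cuts in $I_1$ and one in $I_i$. Define the linear space

$$L=\Big\{(a_1,b_1,\dots,a_k,b_k):\ \sum y_i=0,\ \ \ell_{w^1}=0,\ \ \ell_{u^2}=\cdots=\ell_{u^k}=0\Big\}.$$

If $m$ is odd, these equations determine each $a_i$ from $y$, and we give $L$ the measure $dy$. If $m$ is even, $\ell_{w^1}=0$ holds automatically by Lemma 5.2, and each $a_i$ equals $\pm a_1$ plus a linear form in $y$. We then give $L$ the measure $da_1\,dy$.

LEMMA 5.4. *For every maximal type $w\in\mathcal W$, the form $\ell_w$ vanishes on $L$.*

PROOF. Let $I_1$ consist of a *core* of length $T$ between two pieces of length $s$, and let the other blocks have length $s$. There are $k+1$ short pieces in all. Choose the additive constants so that the end values lie in $L$. For even $m$ use the remaining freedom to make the midrange $z$ of the core zero.

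Let $x,x'$ be the end values of the core. The measure in (10) is obtained by integrating

$$B^s_{a_1,x}\otimes B^s_{x',b_1}\otimes\bigotimes_{i\ge2}B^s_{a_i,b_i} \tag{14}$$

over $L$ and against a measure $\nu_T$ on core paths. For odd $m$, $\nu_T=\iint B^T_{x,x'}\,dx\,dx'$. For even $m$, $\nu_T$ is Wiener measure with each path centered at its midrange.

On the event in (10) the core is 0-bounded. Let $0<\varepsilon\le1$ and $\eta=\varepsilon/2m$, and discard the cores which are not $\eta$-full. For the others $|z|\le m\eta$ by (12), so $|x|,|x'|\le1+\varepsilon$. By Lemma 5.1(i) they have $\nu_T$-measure at most $16f(T)$.

On such a core each of $\pm A_d$ can be made at least $d-\varepsilon$. Hence, if a maximal type $w$ has $d$ of its cuts placed in the core, and $\Sigma$ denotes the contribution to (9) of its cuts outside the core, then

$$|\ell_w+\Sigma|\le m-d+\varepsilon. \tag{15}$$

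Apply this with $d=m-1$ to $w^1,u^2,\dots,u^k$. It shows that *all the short paths stay in $[-1-\varepsilon,1+\varepsilon]$*.

Suppose that $\ell_w$ does not vanish on $L$. Fix $\delta\in(0,1)$, let $s$ be large, and take $\varepsilon=1/s$. By (11), the confined paths have measure at most $Ke^{-\kappa(k+1)s}$ under (14). The part of $L$ where all coordinates are at most 2 in absolute value and $|\ell_w|\le\delta$ has measure $O(\delta)$.

Where $|\ell_w|>\delta$, apply (15) with $d=d_1(w)$. Some $Y_i$ with $i\ge2$ must then fail to reach one of the levels $\pm(1-\delta/2m)$ on one of $m$ equal subintervals of $I_i$. Otherwise $\Sigma$ could be given the sign of $\ell_w$ and size at least $m-d-\delta/2$. On that subinterval the path is confined to an interval of half-length at most $1-\delta/8m$. By (11) this costs a further factor $e^{-c(\delta)s}$, with $c(\delta)>0$. Therefore

$$f(T+(k+1)s)\le Kf(T)\,e^{-\kappa(k+1)s}\big(\delta+e^{-c(\delta)s}\big)+o(f(T)),$$

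where $K$ does not depend on $s$ or $\delta$. Let $T\to\infty$, then $s\to\infty$, then $\delta\to0$. This contradicts Lemma 5.1(iii). $\square$

For odd $m$ we also need an inequality with the exact constant.

LEMMA 5.5. *If $m$ is odd, then*

$$\int_L\prod_{i=1}^k\varphi(a_i)\varphi(b_i)\,dy\ge1. \tag{16}$$

PROOF. With $T$ running through the integers, put

$$g(a,b)=\limsup_{T\to\infty}\frac{B^T_{a,b}\{Y\text{ is 0-bounded}\}}{f(T)}.$$

By Lemma 5.1(i), $g\le1$. Split a 0-bounded path of length $T+2s$, with $s$ an integer, into a core and two short pieces. As in the last proof, apart from a set of measure $o(f(T))$, the short paths stay in $[-1-\varepsilon,1+\varepsilon]$. Use Lemma 5.1(iii) and Fatou's lemma for bounded functions, and then let $\varepsilon\to0$. We get

$$e^{-2\kappa s}g(a,b)\le\iint H^1_s(a,x)\,g(x,x')\,H^1_s(x',b)\,dx\,dx'.$$

Letting $s\to\infty$ gives $g(a,b)\le c\,\varphi(a)\varphi(b)$, where $c=\iint g(x,x')\varphi(x)\varphi(x')\,dx\,dx'$. Both sides have the same integral against $\varphi(a)\varphi(b)$, so they agree almost everywhere. Since $g\le1$, we have $c\le1$. Thus $g(a,b)\le\varphi(a)\varphi(b)$ everywhere.

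Now use (10) with $T_1=T$ and $T_i=s$ for $i\ge2$, taking all of $I_1$ as the core. The types $u^i$ again confine the short paths. The same passage to the limit gives

$$e^{-\kappa(k-1)s}\le\int_L\varphi(a_1)\varphi(b_1)\prod_{i\ge2}H^1_s(a_i,b_i)\,dy.$$

Letting $s\to\infty$ proves (16). $\square$

In the next two sections we show that the blocks can be arranged so that every maximal type of $\mathcal W$ belongs to the chain. For a set $S$ of indices, $y(S)$ denotes $\sum_{h\in S}y_h$.

**6. The case where $m$ is a positive even integer.** The vector of $L$ with $y=0$ and $a_1=1$ has every $a_i=\pm1$. Reverse blocks so that all these values are $+1$.

For $i\ne j$ take the type given by Lemma 5.3. It has an odd number of cuts in each of $I_i$ and $I_j$, and none elsewhere. By Lemma 5.4 its form vanishes on the vector just described, so $\alpha_i=-\alpha_j$. Take $\alpha_i=-$. Then on $L$

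$$2(a_j-a_i)=y_i-y_j+\sum_{h\ne i,j}\alpha_hy_h.$$

Adding $\sum y_h=0$, we find

$$a_j-a_i=y(S_{ij}),\qquad\text{where } i\in S_{ij},\ j\notin S_{ij}. \tag{17}$$

Put $S_1=\emptyset$ and $S_j=S_{1j}$ for $j\ge2$. Since $y$ is restricted only by $\sum y_h=0$, (17) shows that $1_{S_j}-1_{S_i}-1_{S_{ij}}$ is constant. This has two consequences. First, $1_{S_j}-1_{S_i}$ cannot take both values $\pm1$, so one of $S_i,S_j$ contains the other. Second, comparing its values at $i$ and $j$ shows that exactly one of $i\in S_j$ and $j\in S_i$ holds.

If $i\in S_j$, then $S_i\subset S_j$, because $i\notin S_i$. Hence the relation $i\in S_j$ is a linear order. Number the blocks in this order. Then $a_j=a_1+\sum_{i<j}y_i$, so $L$ is described by $b_i=a_{i+1}$, with indices read cyclically and $b_1,\dots,b_k$ arbitrary. On $L$,

$$\ell_w=\tfrac12\sum_i(\omega_i-\alpha_{i+1})\,b_i. \tag{18}$$

By Lemma 5.4, every maximal type of $\mathcal W$ belongs to the chain.

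**7. The case where $m$ is an odd integer.** Let $S_i$ be the set of $h\ne i$ such that $w^i$ has the sign $+$ on $I_h$. Lemma 5.4, applied to $w^i$, shows that on $L$

$$a_i=y(S_i),\qquad b_i=y(S_i)+y_i. \tag{19}$$

Reversing $I_i$ replaces $S_i$ by its complement among the other indices. Say that $i$ *separates* $j$ and $h$ if exactly one of them lies in $S_i$.

LEMMA 7.1. *Of any three blocks, exactly one separates the other two.*

PROOF. Restrict to the three blocks. By (19), $\varphi(a_i)\varphi(b_i)$ equals $\varphi(y_j)\varphi(y_h)$ if $i$ separates $j$ and $h$, and equals $\varphi(y_i)$ otherwise.

Suppose that blocks 1 and 2 both separate. The integrand in (16) is then $\varphi(y_1)\varphi(y_2)\varphi(y_3)^2$ times a factor which is less than 1 almost everywhere. But Schwarz's inequality, applied for fixed $y_3$, gives

$$\int\varphi(y_1)\varphi(y_2)\varphi(y_3)^2\,dy\le1.$$

This contradicts (16).

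Suppose that no block separates. Reverse blocks so that every $S_i$ is empty. Then $\ell_w=\frac12\sum\omega_iy_i$ on $L$, so every maximal type has $\omega_1=\omega_2=\omega_3$. We show that $V$ is then smaller than for the chain, contrary to Lemma 4.1.

*Special case for $m=1$.* Take $p=(\frac13,\frac13,\frac13)$. Each set of maximal type has length at most $\frac13$ or at least $\frac23$. Hence $V=0$.

*The case $m=2e+1\ge3$.* Take $p=(1-2q,q,q)$. We can only increase $V$ by including all types with $m$ cuts and $\omega_1=\omega_2=\omega_3$. This enlarged family and the chain each have exactly one type with $\omega_1=-$ for every $(d_1,d_2,d_3)$ with sum $m$. These types account for half of $V$, and we compare them by (8).

For $d_1=m$ the contributions agree. For $d_1\le m-2$ they differ by $O(q^3)$, since the domain of integration has volume $O(q^2)$ and $0\le x\le2q$. For $d_1=m-1$, the variable $x$ runs once through $[0,2q]$ in the chain and twice through $[0,q]$ in the other family. The excess of the chain is therefore

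$$2\int_0^q\big[\beta(\tfrac12-q-x)-\beta(\tfrac12-x)\big]\,dx+O(q^3),\qquad\beta(u)=\frac{u^{e-1}(p_1-u)^e}{(e-1)!\,e!}.$$

When $p_1=1$ we have $\beta'(\frac12)=-2\beta(\frac12)<0$. So the excess is positive for small $q$. $\square$

For $i\ne j$ put $\theta_{ij}=1$ if exactly one of $i\in S_j$ and $j\in S_i$ holds, and $\theta_{ij}=-1$ otherwise. In every triple the number of separating blocks is odd, and this is equivalent to $\theta_{ij}\theta_{jh}\theta_{hi}=1$. Reverse those blocks $j$ for which $\theta_{1j}=-1$. Then every $\theta_{ij}$ equals 1.

The relation $i\in S_j$ now holds in exactly one direction for each pair. It has no cyclic triple, since all three blocks of such a triple would separate. It is therefore a linear order.

Number the blocks in this order. By (19), $L$ is described by $a_1=b_k=0$ and $b_i=a_{i+1}$ for $i<k$, with $b_1,\dots,b_{k-1}$ arbitrary. Thus (18) holds with the sum taken over $i<k$. Again every maximal type of $\mathcal W$ belongs to the chain.

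**8. Proofs of the theorems.**

PROOF OF THEOREM 3. Arrange the blocks as in Section 6 or 7. Suppose that some type of the chain were missing from $\mathcal W$. Choose a positive $p$ in which a block cut by that type is longer than $\frac12$. By (8), $V(\mathcal W,p)$ would be smaller than for the chain, contrary to Lemma 4.1. Hence $\mathcal W$ contains the chain. The two maxima have the same law, so by Lemma 3.1 $\mathcal W$ has no other sets. $\square$

PROOF OF THEOREM 1. Clearly (b) implies (a).

Assume (a), and enumerate $\mathcal C$ as $C_1,C_2,\dots$. Apply Lemma 3.2 and Theorem 3 to the non-null atoms $E_1,\dots,E_k$ of the algebra generated by $C_1,\dots,C_N$. The resulting chain has the law of $M(\mu)$. By Lemma 3.1 its order $m$ does not depend on $N$. If $m=0$, then $M(\mu)=0$ and $\mathcal C$ is of order 0. Let $m\ge1$.

Give the blocks the lengths $\mu(E_i)$ and place them end to end as in Theorem 3. We obtain sets $B_{1,N},\dots,B_{N,N}\in\mathcal J_m$ whose indicators have, under Lebesgue measure, the joint law which those of $C_1,\dots,C_N$ have under $\mu$. By compactness and a diagonal argument, $B_{j,N}\to B_j\in\mathcal J_m$ for every $j$ along a subsequence. The sequences $(1_{B_j})$ and $(1_{C_j})$ then have the same joint law.

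Consequently $\sup_jZ(B_j)$ has the law of $M(\mu)$, which is that of $\max_{\mathcal J_m}Z$. By Lemma 3.1 the $B_j$ are dense in $\mathcal J_m$. In particular they generate the Borel sets modulo null sets, so there is a Borel function $\Phi$ with $u=\Phi\big((1_{B_j}(u))_j\big)$ for almost all $u\in[0,1]$. Put

$$U=\Phi\big((1_{C_j})_j\big).$$

The equality of joint laws shows that $U$ is uniform under $\mu$ and that $C_j=U^{-1}(B_j)$ up to null sets. This proves (c).

Finally assume (c). The case $m=0$ is trivial, so let $m\ge1$ and $P\ll\mu$. The distribution function $F$ of $U$ is continuous. Almost surely no $U(X_i)$ is 0, 1 or a jump point of a member of the countable dense family. For each $C\in\mathcal C$, $|P_n(C)-P(C)|$ is then one of the quantities on the right of (2).

Conversely, the supremum in (2) may be restricted to distinct interior points $t_l$ different from the observations. Such points define a set with exactly $m$ jumps. Members of $\mathcal J_m$ converging to this set have jump points converging to the $t_l$. Hence (2) holds. By the probability integral transformation its right-hand side has the same law for every continuous $F$, which proves (b). $\square$

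PROOF OF THEOREM 2. Since $0\le D_n\le1$, its moments determine its law. This law is therefore independent of $P$ for the given values of $n$.

Remove from $\mathcal X$ all the null sets of the countable algebra generated by $\mathcal C$. If $\mathcal C$ is a VC class on what remains, then (a) holds, and Theorem 1 applies.

Otherwise, for every $N$, finitely many members of $\mathcal C$ pick out all subsets of some $N$ remaining points. These points lie in distinct atoms $E_1,\dots,E_N$ of the algebra generated by those members, and the atoms have positive measure. Let $P=N^{-1}\sum_i\mu(\cdot\mid E_i)$. The union of the atoms which contain observations agrees $P$-almost everywhere with a member of $\mathcal C$. Hence $D_n\ge1-n/N$ almost surely under $P$. As $N$ is arbitrary, the common law of $D_n$ is concentrated at 1. $\square$
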